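# Gradient-free distributed resource allocation with convex costs and heavy-tailed noise: strong consistency and the optimal rate

Claude

*Autonomous unpublished manuscript*

**Abstract** We study resource allocation among $n$ agents that see only noisy values of their costs and resources and communicate over a noisy random directed network. Geng and Zhao proved almost sure convergence of a gradient-free algorithm for smooth, strictly convex costs with exact function values and finite-variance noise. Here the costs need only be convex, lower semicontinuous and of polynomial growth. The value and resource noises need only a moment of order $q\in(1,2]$, and the link noise a moment of any order above one. Under a joint connectivity condition, we give an algorithm that converges almost surely to the solution set whenever this set is bounded. Under Slater's condition, and with a known moment bound for the value noise, its expected cost error and constraint violation are $O(nk^{-(1-1/q)})$ for all sufficiently large times $k$. The constant is polynomial in the resource dimension and independent of the network, and a lower bound matches the order in both $n$ and $k$. Without the moment bound, the rate holds up to a polylogarithmic factor. Local computation is not counted.

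**Keywords** resource allocation, distributed algorithm, gradient-free optimization, heavy-tailed noise, minimax rate

## 1 Introduction

In resource allocation, several agents divide a given amount of resource so as to minimize the sum of their costs. Economic dispatch is a standard example. In a distributed setting, each agent can observe only its own cost and resource, and must learn everything else from its neighbors.

Most algorithms for this problem use gradients or exact local minimization. In [1], a primal-dual stochastic approximation algorithm was shown to converge almost surely over random networks with noisy links. In [2], a dual method was analyzed for uncertain resources. Among gradient-free methods, the simultaneous perturbation algorithm of [3] reaches a neighborhood of the optimum. The closest work is that of Geng and Zhao [4], who replaced the gradients of [1] by randomized differences and proved almost sure convergence to the optimum. Their theorem requires strictly convex costs with bounded Lipschitz gradients, two exact function values per round, finite noise variances, and i.i.d. graphs with a symmetric mean Laplacian. It gives no rate.

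With noisy or one-point values, the distributed results are more limited. In [5], a mean square rate $k^{-1/2}$ was obtained for smooth, strongly convex consensus optimization. In [6], one-point feedback was treated for online problems with coupled constraints, with average errors that decay more slowly than $k^{-1/4}$. The oracle lower bounds of [7] explain why the usual use of biased gradient estimates does not give $k^{-1/2}$ for general convex costs.

For a single decision maker and light-tailed noise, the rate $k^{-1/2}$ is attainable up to logarithmic factors [8–12], and in [13] these factors were removed in dimension one. Applied directly to resource allocation, these methods would need a center that works in the joint space of all agents. We know of no published result that determines the optimal rate for the distributed problem with general convex costs, noisy values and noisy links.

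The contributions of this paper are as follows.

(i) We prove strong consistency for lower semicontinuous convex costs of polynomial growth with a bounded solution set (Theorem 1). The values may be noisy, all three noises may have infinite variance, and the jointly connected graphs may be directed and dependent. Each agent takes at most one value per round, inside its own constraint set. It sends single bits, in only polylogarithmically many of the first $k$ rounds.

(ii) Under Slater's condition, with a known $q$th moment bound on the value noise, we prove the asymptotic rate $nk^{-(1-1/q)}$ in expectation, without logarithmic factors (Theorem 2). The network and the link noise affect only the time from which the bound holds. No algorithm has a better worst-case order, even with a center and smooth, strongly convex costs (Theorem 3).

The algorithm is not that of [4]. It uses one deterministic search procedure twice: each agent runs it to respond to a price, and the network runs it to choose the prices. Its purpose is to establish what is achievable. The constants and the initial transient are very large, and the dependence on dimension is much worse than in [11, 12].

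Section 2 describes the problem and the algorithm, and Section 3 proves convergence. Section 4 gives two examples that yield the lower bound. Section 5 concludes, and Appendix A lists the standard results used.

**Notations.** $\|\cdot\|$ is the Euclidean norm, $\mathbb B$ is the closed unit ball of $\mathbb R^p$, and $e_1,\dots,e_p$ are the coordinate vectors. We write $x_\perp=x-x_1e_1$ and $X=\mathrm{col}\{x^1,\dots,x^n\}$.

## 2 Gradient-free allocation algorithm

### 2.1 Problem formulation

The agents $\mathcal N=\{1,\dots,n\}$ wish to solve

$$
\min_{X\in\Omega}\ f(X)=\sum_{i}f^i(x^i)\quad\text{s.t.}\quad v(X)=\sum_i x^i-r=0, \tag{1}
$$

where $\Omega=\prod_i\Omega^i$, $\Omega^i\subset\mathbb R^p$ and $r=\sum_ir^i$. Let $f^*$ be the optimal value and $\mathcal X^*$ the solution set. The error of $X\in\Omega$ is

$$
\mathrm{Err}(X)=|f(X)-f^*|+\|v(X)\|.
$$

In round $k$ the network has a random directed edge set $\mathcal E_k$, and $\mathcal N_k^i=\{j:(j,i)\in\mathcal E_k\}$. Agent $i$ can do three things in this round:

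- choose one point $x\in\Omega^i$ and observe $f^i(x)+\varepsilon_k^i$;
- observe $r^i+\delta_k^i$;
- transmit $\chi_k^i\in\{0,1\}$ and receive $y_k^i=\sum_{j\in\mathcal N_k^i}(\chi_k^j+\xi_k^{ij})$.

The link model is the additive-noise model of [1, 4], restricted to one coordinate and to binary inputs. The agents share a clock and have private random bits. Agent $i$ knows $\Omega^i$, but needs neither a label nor the value of $n$. Local computation is exact and free.

### 2.2 Search with inexact function values

Set

$$
\theta=\frac1{4p},\quad \rho=\frac{\theta}{\sqrt p},\quad \omega=\frac{\rho^2}{32},\quad \kappa=\frac{\theta\omega}{4},\quad M=\frac4{\kappa^2},\quad h=\frac{\kappa}{M\sqrt p},
$$

$$
L=\frac{4}{Mh^2}=\frac{16p}{\kappa^4},\qquad Q=4pL\left(1+\lceil32p^2\ln(1/\omega)\rceil\right).
$$

Both $L$ and $Q$ are integers, and $200\le Q=O(p^{20}\ln 2p)$.

The procedure **Search** receives a compact convex set $K$ with nonempty interior and accuracies $\eta_m=2^m\eta_0$, $0\le m\le J$. It requests values of a function on $K$. Outside $K$ it uses the answer $+\infty$ without making a request.

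The procedure starts from the ellipsoid of Proposition A1 and runs through the levels $m=J,J-1,\dots,0$. At level $m$, put $\eta=\eta_m$ and $\tau=2L\eta$, and use affine coordinates in which the inherited ellipsoid is $\mathbb B$. Starting from $c=0$ and $A=I$, update the ellipsoid $E=c+A\mathbb B$ as follows.

**(S1)** The test points are $c$ and $c\pm\theta Ae_j$, $1\le j\le p$. If a test point $y$ lies outside $\mathbb B$, set $u=y$ and go to (S4).

**(S2)** Request the values at the test points. Let $t_0$ be the smallest answer obtained at any test point during this level, and let $z_0$ be that point. If all current answers are at most $t_0+3\tau$, end the level, return $c_m=c$, and pass $E$ on. Otherwise let $y$ be a test point with a larger answer, and put $z=(1-\rho/32)z_0$ and $t=t_0+3\tau/2$.

**(S3)** Use orthonormal coordinates with origin $z$ and with $e_1$ pointing to $y$. Start a walk at $w^0=y$. At $w=w^l$, request the values at $w+d$ for

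$$
d^0=-Mh^2e_1,\qquad d^{j\pm}=d^0\pm h(e_j-Mw_je_1),\quad 2\le j\le p .
$$

If an answer exceeds $t+\tau-(2l+1)\eta$, take that point as $w^{l+1}$. Otherwise stop the walk and set $u=e_1+Mw_\perp$.

**(S4)** Take affine coordinates in which $E$ is the unit ball and the first coordinate is $u^{\mathrm T}(x-c)/\|A^{\mathrm T}u\|$. In these coordinates replace $E$ by

$$
\{x:\|x\|^2+2\theta(x_1+1)(x_1-2\theta)\le1\}, \tag{2}
$$

and return to (S1).

All choices follow fixed rules, so Search is deterministic. If a step is impossible, or if a level would need more than $Q$ requests, the level returns its inherited ellipsoid and center. Hence $c_m\in K$ whatever the answers are.

**Remark 1.** Shallow cuts, and the construction of a cut from a cone of points with lower values, are due to Yudin and Nemirovski; see [8, 9, 14]. Renewing the geometry at successive accuracies is familiar from annealing methods [10]. We need a deterministic version in which the number of requests per level depends only on $p$.

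### 2.3 Distributed allocation algorithm

Epoch $\ell\ge2$ consists of the rounds $T<k\le2T$, where $T=2^\ell$. In this epoch, put $J=2\ell$, $K^i=\Omega^i\cap\ell\mathbb B$ and $\eta_m=2^m\eta_0$.

*Value estimates.* A level-$m$ estimate of $f^i(x)$ is the median of $B_m$ averages, each taken over $N_m$ fresh observations at $x$. This is the median-of-means estimator [8, 15]. Let $q$ and $\sigma$ be as in Assumption 3 below, and put $\nu=1-1/q$. We use one of two schedules:

$$
\begin{aligned}
\text{(A)}\quad&\eta_0=T^{-1}+8\sigma(48Q^3/T)^\nu,&&N_m=\lceil4^{-m}T/(48Q^3)\rceil,&&B_m=Q\min\{2^m,\ell^2\};\\
\text{(B)}\quad&\eta_0=T^{-1},&&N_m=\lceil T/\ell^7\rceil,&&B_m=\ell^3.
\end{aligned}
$$

Schedule (B) uses no information about the noise. In both schedules $\eta_J\ge T$.

*Local responses.* To execute **Respond**$(\lambda,j)$, agent $i$ runs Search for $F(x)=f^i(x)-\lambda^{\mathrm T}x$ on $K^i$ through the levels $J,\dots,j$. It answers each level-$m$ request by a level-$m$ estimate. For $j\le m\le l\le J$, it then takes a fresh level-$l$ estimate $\hat F_{m,l}$ of $F(c_m)$ and computes

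$$
U_m=2\eta_m+\max_{m\le l\le J}(\hat F_{m,l}-\eta_l).
$$

For an index $m$ that minimizes $U_m$, it returns the point $x^i=c_m$ and the cost report $\varphi^i=U_m+\lambda^{\mathrm T}x^i$. This comparison across accuracies follows the idea of Lepskii [16].

*Network sums.* A *hop* lasts $\ell^5$ rounds, during which each agent repeatedly transmits the bit it holds. The agent clips every received number to $[-\ell,\ell]$ and adds the results. At the end of the hop it changes its bit to $1$ if the total is at least $\ell^5/\ln\ell$. An *OR operation* consists of $\ell$ hops.

In the procedure **Sum**, each agent has a vector with at most $p+1$ entries. It clips the entries to $[-T^3,T^3]$ and rounds them to multiples of $T^{-2}$. It then forms a string of fixed length from a leading $1$, a random tag of $\ell^2$ bits, and the rounded entries.

The largest string is found with one OR operation per position. An agent withdraws, and contributes zeros, once it holds $0$ at a position where the result is $1$. The winner retires, and the contest is held $\ell$ times in all. From the nonzero strings obtained, every agent computes $n$ and the sum of the rounded vectors. Such primitives are standard in beeping networks; see [17] for a noisy version. Note that Sum reveals the summands, without labels, to all agents.

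**Algorithm 1** Each agent starts at any point of $\Omega^i$. In epoch $\ell$:

1. Each agent averages its first $T$ resource observations and projects the average onto $\ell\mathbb B$. Sum gives all agents $n$ and the total $\hat r$.
2. Every agent runs a copy of Search on the price set $\ell\mathbb B$, with accuracies $3nQ\eta_m$. Suppose that request $a$ is the price $\lambda_a$ at level $m$. Each agent obtains $(x_a^i,\varphi_a^i)$ from Respond$(\lambda_a,m)$, and Sum gives the totals $(s_a,\varphi_a)$. The answer to the request is $\psi_a(\lambda_a)$, where
$$\psi_a(\lambda)=\lambda^{\mathrm T}(s_a-\hat r)-\varphi_a .$$
3. By a fixed rule, every agent finds weights $\alpha_a\ge0$ with $\sum_a\alpha_a=1$ that minimize
$$\sum_a\alpha_a\varphi_a+\ell\Big\|\sum_a\alpha_as_a-\hat r\Big\|. \tag{3}$$
4. Agent $i$ adopts the allocation $\sum_a\alpha_ax_a^i$. As its price, it adopts the point returned in step 2 at the least level $m$ with $\eta_m\ge1/\ell$.

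Denote the results by $X^{(\ell)}$ and, when the agents agree, $\lambda^{(\ell)}$. The allocation at time $k$ is $X_k=X^{(\ell)}$ for $2T\le k<4T$. Step 3 is a Dantzig–Wolfe master problem [18].

A fixed time slot is reserved for every possible estimate and call of Sum, so errors cannot desynchronize the agents. An agent keeps its previous allocation if the slots do not fit into the epoch or if a step is impossible.

## 3 Assumptions and convergence analysis

Let $\mathcal F_k$ be the history through round $k$, including the agents' choices for round $k+1$. Put $\mathcal F_k'=\sigma(\mathcal F_{k-1},\mathcal E_k)$.

**Assumption 1.** Each $\Omega^i$ is closed and convex with nonempty interior. Each $f^i:\Omega^i\to\mathbb R$ is convex and lower semicontinuous, and $|f^i(x)|\le c_0(1+\|x\|)^{c_0}$ for some $c_0$. Problem (1) has a solution $X^*$.

**Assumption 2.** There are $H\ge1$ and $\pi_0>0$ such that, for every $k$ and every nonempty proper subset $U\subset\mathcal N$,

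$$
\mathbb P(\mathcal E_{k+1}\cup\dots\cup\mathcal E_{k+H}\text{ contains an edge leaving }U\mid\mathcal F_k)\ge\pi_0 .
$$

**Assumption 3.** There are $q\in(1,2]$, $q'>1$ and $\sigma,\sigma_1,\sigma_2\ge0$ such that:

(a) $\mathrm E(\varepsilon_k^i|\mathcal F_{k-1})=0$ and $\mathrm E(|\varepsilon_k^i|^q|\mathcal F_{k-1})\le\sigma^q$;

(b) for each $i$, the sequence $\{\delta_k^i\}$ is i.i.d. with mean zero and $\mathrm E\|\delta_k^i\|^q\le\sigma_1^q$;

(c) $\mathrm E(\xi_k^{ij}|\mathcal F_k')=0$ and $\mathrm E(|\xi_k^{ij}|^{q'}|\mathcal F_k')\le\sigma_2^{q'}$.

**Remark 2.** The setting of [4], with graphs drawn independently of the past, satisfies these assumptions with $q=q'=2$, $\sigma=0$ and $H=1$. There $\mathcal X^*$ is a single point, by strict convexity. Assumption 2 also covers deterministic, uniformly jointly strongly connected digraphs.

The next condition is used only for the prices and the rates.

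**Assumption 4** (Slater's condition). There are $\zeta>0$ and points $\bar x^i$ with $\sum_i\bar x^i=r$ and $\bar x^i+\zeta\mathbb B\subset\Omega^i$.

Under Assumption 4, write $\bar X(u)=\mathrm{col}\{\bar x^i+\zeta u\}$ and

$$
b=\sup_{u\in\mathbb B}\frac{f(\bar X(u))-f^*}{n\zeta}.
$$

There is then a multiplier [19, Theorem 28.2], that is, a vector $\lambda^*$ with $f(X)-\lambda^{*\mathrm T}v(X)\ge f^*$ on $\Omega$. Taking $X=\bar X(u)$ shows that $\|\lambda^*\|\le b$. Therefore

$$
f(X)-f^*\ge-b\|v(X)\|,\qquad X\in\Omega. \tag{4}
$$

We first analyze Search.

**Lemma 1.** Let $F:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ be convex, and let $y,z\in\mathbb B$. Suppose that $F\le t$ on $z+\omega\mathbb B$, that $F(y)>t+\tau$, and that the answers in (S3) are within $\eta=\tau/(2L)$ of $F$. Then the walk visits at most $L$ points, and

$$
u^{\mathrm T}(x-y)\le4\kappa\|u\|\quad\text{for all }x\in\mathbb B\text{ with }F(x)\le t. \tag{5}
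$$

*Proof.* Use the coordinates of (S3). Put $V(x)=x_1+\frac M2\|x_\perp\|^2$ and $t^l=t+\tau-2l\eta$. The rule for moving gives $F(w^l)>t^l$, and $t^l\ge t$ for $l\le L$. Substitution shows that each move lowers $V$ by at least $Mh^2/2=2/L$. Also $V(y)=\|y-z\|\le2$.

We claim that $w_1^l>0$ for every visited point with $l\le L$. This holds for $y$. If it holds for $w=w^l$, then $V(w)\le2$ gives $\|w_\perp\|\le\kappa$. Since $F(w)>t$, we have $\|w\|>\omega$, and so $w_1>\omega-\kappa\ge\omega/2$. A move changes $w_1$ by at most $Mh^2+Mh\kappa\le2\kappa^2<\omega/2$, which proves the claim. Thus $V(w^l)>0$, and the walk stops at some $w=w^l$ with $l<L$.

At this point $F(w+d)\le t^l<F(w)$ for all the steps $d$. Take $x$ as in (5) and put $g=x-w$. Suppose that $u^{\mathrm T}g>Mh\|g_\perp\|_1$. Then

$$
g+\sum_{j\ge2}\frac{|g_j|}{h}\,d^{j,-\operatorname{sgn}g_j}+\frac{u^{\mathrm T}g-Mh\|g_\perp\|_1}{Mh^2}\,d^0=0
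$$

has nonnegative coefficients. Hence $w$ is a convex combination of $x$ and the points $w+d$, which contradicts $F(w)>t^l$. Since $\|u\|\ge1$, it follows that

$$
u^{\mathrm T}(x-w)\le Mh\sqrt p\,\|g_\perp\|\le\kappa(2+\kappa)\le3\kappa\|u\|.
$$

Finally,

$$
u^{\mathrm T}(w-y)=V(w)-V(y)+\tfrac M2\|w_\perp\|^2\le\tfrac\kappa2M\|w_\perp\|\le\tfrac\kappa2\|u\|.
$$

Adding the last two inequalities gives (5). ∎

**Lemma 2.** Consider a run of Search and a level $m$. Let $F$ be any convex function on $K$ with $\sup F-\inf F\le\eta_J$. Suppose that, at every level $l\ge m$, all answers are within $\eta_l$ of $F$. Then $c_m$ was requested at level $m$, and

$$
F(c_m)\le\inf\nolimits_KF+Q\eta_m .
$$

*Proof.* Put $F^*=\inf_KF$ and $S(\tau)=\{F\le F^*+\tau\}$. Call an ellipsoid $c+A\mathbb B$ *$\tau$-fitted* if

$$
S(\tau)\subset c+A\mathbb B\quad\text{and}\quad c+\rho A\mathbb B\subset S(8\tau/\rho).
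$$

Since $\rho\le1/p$, the initial ellipsoid is $2\tau$-fitted for the value of $\tau$ at level $J$. We show that a level with accurate answers turns a $2\tau$-fitted ellipsoid into a $\tau$-fitted one, and that it ends in (S2) within $Q$ requests. This suffices, because $8\tau/\rho=16L\eta/\rho\le Q\eta$.

Normalize the inherited ellipsoid to $\mathbb B$, so that $F\le F^*+16\tau/\rho$ on $\rho\mathbb B$. For $x\in K$, convexity gives

$$
F\le F(x)+\tau/2\quad\text{on }(1-\rho/32)x+\omega\mathbb B. \tag{6}
$$

In particular, $S(\tau)$ contains a ball of radius $\omega$.

We check that the inclusion $S(\tau)\subset E$ is preserved. In (S2), the bound (6) and $\eta\le\tau/2$ give $F\le t$ on $z+\omega\mathbb B$. We also have $F(y)>t+\tau$ and $F^*+\tau\le t$. By Lemma 1, $u^{\mathrm T}(x-y)\le4\kappa\|u\|$ on $S(\tau)$. The same holds for the vector $u=y$ of (S1), because $S(\tau)\subset\mathbb B$.

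As $E$ contains a ball of radius $\omega$, we have $\|A^{\mathrm T}u\|\ge\omega\|u\|$. Hence, on $S(\tau)$,

$$
u^{\mathrm T}(x-c)\le(\theta+4\kappa/\omega)\|A^{\mathrm T}u\|=2\theta\|A^{\mathrm T}u\|.
$$

In the coordinates of (S4), the points of $S(\tau)$ thus satisfy $\|x\|\le1$ and $-1\le x_1\le2\theta$. They therefore lie in (2).

Put $\beta=2\theta=1/(2p)$. Completing the square in (2) bounds the squared ratio of the new volume to the old by

$$
\frac{(1+5\beta^2/4)^p}{1+\beta}\le\exp\left(\frac{5\beta}8-\beta+\frac{\beta^2}2\right)\le e^{-1/(16p)}.
$$

So there are at most $32p^2\ln(1/\omega)$ updates. Each pass makes at most $2p+1+(2p-1)L\le4pL$ requests, and the level ends within $Q$ requests.

When it ends, $F\le F(c)+4\tau$ at the test points. The same bound holds on their convex hull, which contains $c+\rho A\mathbb B$. For $x\in E$, convexity gives

$$
(1+\rho)F(c)\le\rho F(x)+F(c-\rho(x-c))\le\rho F(x)+F(c)+4\tau .
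$$

Since $E\supset S(\tau)$, we obtain $F(c)\le F^*+4\tau/\rho$. Thus $F\le F^*+8\tau/\rho$ on $c+\rho A\mathbb B$, and $E$ is $\tau$-fitted. ∎

In the rest of this section, Assumptions 1–3 hold and $\ell$ is sufficiently large. The threshold depends only on $n$, $p$, the sets $\Omega^i$, the initial points, the constants in the assumptions, and a bound on the norms of $r^i$, $X^*$ and (when used) $\bar x^i$. In particular, each $K^i$ has nonempty interior, and $\eta_0\le1/\ell$.

**Lemma 3.** A call of Sum takes $O(\ell^9)$ rounds. With probability at least $1-e^{-\ell^2/2}$, every agent obtains $n$ and the exact sum of the clipped and rounded inputs.

*Proof.* Fix a hop. Let $Y^i$ be the total computed by agent $i$, and let $I^i$ be the number of ones delivered to it. Clipping changes a number $y$ by at most $|y|^{q'}\ell^{1-q'}$. By Assumption 3(c), it therefore changes $\mathrm E(y_k^i|\mathcal F_k')$ by at most

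$$
(n+n\sigma_2)^{q'}\ell^{1-q'}=o(1/\ln\ell).
$$

Proposition A2 now shows that $|Y^i-I^i|<\ell^5/\ln\ell$ for all $i$, except with probability at most $2n\exp(-\ell^3/(8\ln^2\ell))$. If no agent holds $1$, then no bit changes on this event.

Suppose instead that the holders of $1$ form a nonempty proper set $U$. Divide the hop into $\lfloor\ell^5/H\rfloor$ windows of length $H$. By Assumption 2 and Proposition A2, at least a fraction $\pi_0/2$ of them contain an edge leaving $U$, except with probability $\exp(-\pi_0^2\lfloor\ell^5/H\rfloor/2)$. Then some $i\notin U$ has

$$
I^i\ge\frac{\pi_0\lfloor\ell^5/H\rfloor}{2n}\ge\frac{2\ell^5}{\ln\ell},
$$

and this agent joins $U$. Hence $\ell\ge n$ successful hops compute the OR of the initial bits.

The strings have length $O(\ell^2)$, so Sum uses $O(\ell^4)$ hops. The tags are distinct except with probability at most $n^22^{-\ell^2}$. If they are distinct and all hops succeed, the contests list every string exactly once. A union bound completes the proof. ∎

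Call a level-$m$ estimate *accurate* if its error is at most $\eta_m$. Let $j_i\in\{0,\dots,J+1\}$ be the least $j$ such that all estimates of agent $i$ in the epoch at levels $m\ge j$ are accurate. Put

$$
W_\ell=\sum_i\eta_{j_i}\ge n\eta_0 .
$$

**Lemma 4.** The reserved slots fit into the epoch, and $O(\ell^{10})$ of its rounds involve communication. There is an event $G_\ell$ with $\mathbb P(G_\ell^c)\le T^{-2}$ on which all calls of Sum succeed and all $j_i\le J$. Moreover,

$$
\mathrm E\left[\exp\left(\frac{W_\ell}{4n\eta_0}\right)1_{G_\ell}\right]\le3\quad\text{under (A)}, \tag{7}
$$

$$
W_\ell\le n\left(T^{-1}+16\sigma(\ell^7/T)^\nu\right)\ \text{ on }G_\ell\quad\text{under (B)}. \tag{8}
$$

*Proof.* There are at most $1+(J+1)Q$ calls of Sum, which take $O(\ell^{10})$ rounds. An agent makes level-$m$ estimates in at most $(m+1)Q$ calls of Respond, and makes at most $Q+m+1$ of them in each call. It thus needs at most $2(m+1)^2Q^2$ slots at level $m$. Under (A), the total length of the slots is at most

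$$
\frac{T}{24}\sum_{m\ge0}(m+1)^22^{-m}+O(\ell^5)=\frac T2+O(\ell^5).
$$

Under (B) it is $O(T/\ell)$. In both cases the slots fit.

By Proposition A3 and Markov's inequality, an average of $N$ observations has error greater than $8\sigma N^{-\nu}$ with conditional probability at most $1/4$. By Proposition A2, the median of $B$ such averages has an error that large with probability at most $e^{-B/8}$.

Under (A), $\nu\le1/2$ gives $8\sigma N_m^{-\nu}\le\eta_m$. Put $a_m=\min\{2^m,\ell^2\}$, so that $a_m\ge m+1$. Since $Q\ge200$, a given agent makes an inaccurate level-$m$ estimate with probability at most

$$
2a_m^2Q^2e^{-Qa_m/8}\le e^{-a_m}.
$$

Let $G_\ell$ be the event that all calls of Sum succeed and that all estimates at levels with $2^m\ge\ell^2$ are accurate. Then $\mathbb P(G_\ell^c)\le T^{-2}$ and $\mathbb P(j_i=m+1,\,G_\ell)\le e^{-2^m}$. Hence

$$
\mathrm E\left[\exp(2^{j_i}/4)1_{G_\ell}\right]\le e^{1/4}+\sum_{m\ge0}e^{-2^{m-1}}<3 .
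$$

Averaging over $i$ and using the convexity of the exponential gives (7).

Under (B), let $G_\ell$ be the event that all calls of Sum succeed and that all estimates have error at most $8\sigma(\ell^7/T)^\nu$. A union bound gives $\mathbb P(G_\ell^c)\le T^{-2}$, and (8) follows from the definition of $j_i$. ∎

The next lemma compares the network with a center that knows all costs exactly. Define

$$
P(X)=f(X)+\ell\Big\|\sum_ix^i-\hat r\Big\|,\qquad D(\lambda)=\sum_i\sup_{x\in K^i}\{\lambda^{\mathrm T}x-f^i(x)\}-\lambda^{\mathrm T}\hat r .
$$

Below, all minima over $\lambda$ are taken on $\ell\mathbb B$.

**Lemma 5.** On $G_\ell$,

$$
P(X^{(\ell)})\le P(Y)+7Q^2W_\ell\quad\text{for all }Y\in\textstyle\prod_iK^i. \tag{9}
$$

If also $W_\ell\le n/\ell$, then $D(\lambda^{(\ell)})\le\min D+6nQ^2/\ell$.

*Proof.* Write $W=W_\ell$.

*Step 1: local responses.* Consider Respond$(\lambda,j)$ for agent $i$. The oscillation of $F=f^i-\lambda^{\mathrm T}(\cdot)$ on $K^i$ is polynomial in $\ell$, and hence at most $\eta_J$. For any candidate $m$, the estimate with $l=\max\{m,j_i\}$ is accurate, so $U_m\ge F(c_m)-2\eta_{j_i}$. For the candidate $m=\max\{j,j_i\}$, all estimates at levels $l\ge m$ are accurate. Lemma 2 then gives

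$$
U_m\le F(c_m)+2\eta_m\le\inf F+(Q+2)\eta_m .
$$

Therefore the returned pair satisfies

$$
\varphi^i\ge f^i(x^i)-2\eta_{j_i},\qquad \varphi^i-\lambda^{\mathrm T}x^i\le\inf\nolimits_{K^i}F+(Q+2)(\eta_j+\eta_{j_i}). \tag{10}
$$

Since $\eta_J\le T^2$, these bounds show that Sum does not clip any input. Rounding changes $\psi_a$ on $\ell\mathbb B$ by at most $n(1+\ell\sqrt p)T^{-2}\le W$. Sum (10) over the agents and write $X_a=\mathrm{col}\{x_a^i\}$. For a request $a$ at level $m$ and every $\lambda\in\ell\mathbb B$, we get

$$
\psi_a(\lambda)\le\lambda^{\mathrm T}\Big(\sum_ix_a^i-\hat r\Big)-f(X_a)+3W\le D(\lambda)+3W, \tag{11}
$$

$$
\psi_a(\lambda_a)\ge D(\lambda_a)-(Q+2)(n\eta_m+W)-W. \tag{12}
$$

*Step 2: the price search.* Let $j^*$ be the least level with $n\eta_{j^*}\ge W$. Then $j^*\le J$ and $n\eta_{j^*}\le2W$. Define the convex function $\hat D=\max_a\psi_a$, where $a$ ranges over all requests of the epoch.

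By (11) and (12), each answer $\psi_a(\lambda_a)$ at a level $m\ge j^*$ lies within $(2Q+8)n\eta_m\le3nQ\eta_m$ of both $D(\lambda_a)$ and $\hat D(\lambda_a)$. Both functions have oscillation $O(n\ell^2)\le T$ on $\ell\mathbb B$. So Lemma 2 applies to each of them.

Applied to $D$, it proves the last assertion. Indeed, the level used in step 4 satisfies $1/\ell\le\eta_m\le2/\ell$, and $m\ge j^*$ when $W\le n/\ell$.

The function $\hat D$ is defined only after the run. This is allowed, because Lemma 2 holds for every convex function that fits the answers. Let $\lambda_a$ be the point returned at level $j^*$. Lemma 2 and (12) give

$$
\min\hat D\ge\psi_a(\lambda_a)-3nQ^2\eta_{j^*}\ge D(\lambda_a)-(6Q^2+6Q)W\ge-P(Y)-(6Q^2+6Q)W. \tag{13}
$$

*Step 3: the allocation.* The objective in (3) equals $-\min_\lambda\sum_a\alpha_a\psi_a(\lambda)$. By the minimax theorem, the chosen weights satisfy $\min_\lambda\sum_a\alpha_a\psi_a(\lambda)=\min\hat D$. Average the first inequality of (11) with these weights, use the convexity of $f$, and minimize over $\lambda$. This gives

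$$
\min\hat D\le-P(X^{(\ell)})+3W .
$$

Together with (13) and $6Q^2+6Q+3\le7Q^2$, this proves (9). ∎

**Remark 3.** Recovering a primal solution from the record of a cutting-plane run is the idea behind the accuracy certificates of [20]. Here the certificate comes from applying Lemma 2 to $\hat D$. The bound (9) involves the sum of the agents' errors and not their maximum, which avoids a logarithmic factor in $n$.

We now state the main results. Put

$$
\Delta_\ell=\frac nT+\sum_i\Big\|\frac1T\sum_{k\le T}\delta_k^i\Big\|.
$$

Projection is nonexpansive and $r^i\in\ell\mathbb B$, so $\|\hat r-r\|\le\Delta_\ell$ on $G_\ell$. Propositions A3 and A4 give

$$
(\mathrm E\Delta_\ell^q)^{1/q}\le2n\sigma_1T^{-\nu}+n/T,\qquad\Delta_\ell=O\big(T^{-\nu}\sqrt{\ln\ell}\,\big)\ \text{ a.s.} \tag{14}
$$

By the Borel–Cantelli lemma, $G_\ell$ almost surely holds for all large $\ell$. Under (A), the bound (7) gives $\mathbb P(W_\ell>8n\eta_0\ln\ell,\,G_\ell)\le3/\ell^2$. Consequently,

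$$
\mathrm E(W_\ell1_{G_\ell})\le12n\eta_0,\qquad W_\ell\le8n\eta_0\ln\ell\ \text{ for all large }\ell\text{ a.s.} \tag{15}
$$

**Theorem 1.** Let Assumptions 1–3 hold, and use either schedule. If $\mathcal X^*$ is bounded, then $\mathrm{dist}(X_k,\mathcal X^*)\to0$ almost surely. If Assumption 4 holds, then almost surely the agents' prices eventually agree and their distance to the set of multipliers tends to zero. Communication occurs in $O(\ln^{11}k)$ of the first $k$ rounds.

*Proof.* The last assertion follows from Lemma 4. For the others, work on the almost sure event on which $G_\ell$ holds eventually, $\ell\Delta_\ell\to0$ and $\ell W_\ell\to0$; see (8), (14) and (15).

The function $\Psi_\ell(X)=f(X)-f^*+\ell\|v(X)\|$ is convex and vanishes at $X^*$. Taking $Y=X^*$ in (9) gives

$$
\Psi_\ell(X^{(\ell)})\le2\ell\Delta_\ell+7Q^2W_\ell\to0 .
$$

Suppose that $\mathrm{dist}(X^{(\ell)},\mathcal X^*)\ge\epsilon>0$ along a subsequence. Choose $Y_\ell$ on the segment from $X^*$ to $X^{(\ell)}$ with $\mathrm{dist}(Y_\ell,\mathcal X^*)=\epsilon$. These points are bounded, and $\limsup\Psi_\ell(Y_\ell)\le0$ by convexity. Since $f$ is bounded on bounded subsets of $\Omega$, we get $v(Y_\ell)\to0$ and $\limsup f(Y_\ell)\le f^*$. By lower semicontinuity every limit point is a solution, which is a contradiction.

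Now let Assumption 4 hold. The prices agree on $G_\ell$, and Lemma 5 gives

$$
D(\lambda^{(\ell)})\le D(\lambda^*)+o(1)\le-f^*+b\Delta_\ell+o(1).
$$

Thus, uniformly in $X\in\prod_iK^i$,

$$
f(X)-\lambda^{(\ell)\mathrm T}\Big(\sum_ix^i-\hat r\Big)\ge f^*-o(1). \tag{16}
$$

Take $X=\bar X(u)$, where $u$ is the direction of $\lambda^{(\ell)}$. This gives $\|\lambda^{(\ell)}\|(n\zeta-\Delta_\ell)\le n\zeta b+o(1)$, so the prices are bounded. Passing to the limit in (16) for each fixed $X\in\Omega$ shows that every limit point is a multiplier. ∎

**Theorem 2.** Let Assumptions 1–4 hold, and let $\nu=1-1/q$.

(a) Under schedule (A), for all sufficiently large $k$,

$$
\mathrm E\,\mathrm{Err}(X_k)\le Cn\left[\frac{Q^4\sigma+(1+b)\sigma_1}{k^{\nu}}+\frac{Q^2+b}{k}\right],
$$

where $C$ is an absolute constant. Moreover, $\mathrm{Err}(X_k)=O(k^{-\nu}\ln\ln k)$ almost surely.

(b) Under schedule (B), $\mathrm{Err}(X_k)=O\big((k^{-1}\ln^7k)^\nu\big)$, both in expectation and almost surely.

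*Proof.* Work on $G_\ell$, and put $\Delta=\|\hat r-r\|$. Suppose first that $\Delta\le n\zeta$. Write $\hat r-r=\Delta u$ with $\|u\|=1$, and set

$$
Y=\Big(1-\frac{\Delta}{n\zeta}\Big)X^*+\frac{\Delta}{n\zeta}\bar X(u).
$$

Then $Y\in\prod_iK^i$, $\sum_iy^i=\hat r$ and $P(Y)\le f^*+b\Delta$. If $\Delta>n\zeta$, take $Y=X^*$, for which $P(Y)=f^*+\ell\Delta$.

For $\ell\ge2b+1$, the bound (4) gives

$$
\mathrm{Err}(X)\le f(X)-f^*+(2b+1)\|v(X)\|\le P(X)-f^*+(2b+1)\Delta .
$$

Combining this with (9), we obtain on $G_\ell$

$$
\mathrm{Err}(X^{(\ell)})\le7Q^2W_\ell+(3b+1)\Delta_\ell+\ell\Delta_\ell1_{\{\Delta_\ell>n\zeta\}}. \tag{17}
$$

Since $k/4<T\le k/2$, the almost sure bounds follow from (8), (14) and (15).

The last term of (17) has expectation at most $\ell(n\zeta)^{1-q}\,\mathrm E\Delta_\ell^q$. By (14), this is at most $(\mathrm E\Delta_\ell^q)^{1/q}$ for large $\ell$. On $G_\ell^c$ the allocation still lies in $\prod_iK^i$, so its error is bounded by a polynomial in $\ell$. That event therefore contributes at most $1/T$. Hence

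$$
\mathrm E\,\mathrm{Err}(X^{(\ell)})\le7Q^2\,\mathrm E(W_\ell1_{G_\ell})+(3b+2)\left(2n\sigma_1T^{-\nu}+n/T\right)+1/T .
$$

For (a), insert (15) and $\eta_0\le T^{-1}+56Q^{3/2}\sigma T^{-\nu}$. For (b), insert (8). ∎

**Remark 4.** With the noise model of [4], we have $\sigma=0$ and $q=2$, so $W_\ell=n/T$. By (17), either schedule then gives $O(k^{-1/2})$ in expectation and $O(\sqrt{\ln\ln k/k})$ almost surely, under Assumption 4. Up to $O(1/k)$, the error is eventually bounded by a multiple of the error in the resource sample means.

## 4 Examples and a matching lower bound

The following examples combine the small perturbations of a quadratic used in [21] with the rare-event construction used for heavy tails in [15]. Fix $k$ and put $\gamma=1/(4k)$. A Bernoulli variable $\beta$ with mean $\gamma$ satisfies

$$
\mathrm E|\beta/\gamma-1|^q\le2\gamma^{1-q}. \tag{18}
$$

In both examples, $\Omega^i=\mathbb B$.

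**Example 1** (value noise). Let $\sigma>0$ and $\epsilon=\sigma\gamma^\nu$. Form $\lfloor n/2\rfloor$ pairs of agents, and give the two members of each pair opposite signs $s_i=\pm1$. An unpaired agent has $s_i=0$. Let $r^i=0$, observed exactly, and let

$$
f^i(x)=\tfrac12\|x\|^2+\tfrac\epsilon2s_i\sin(x_1/\sqrt\epsilon).
$$

In each observation, the sine term is multiplied by a fresh independent copy of $\beta/\gamma$. By (18), Assumption 3(a) holds.

**Example 2** (resource noise). Let $f^i(x)=\|x\|^2/2$, observed exactly. Let $r^i=s\epsilon e_1$ for all $i$, where $s=\pm1$ and $\epsilon=\sigma_1\gamma^\nu/2$. In each round all agents observe $(\beta/\gamma)r^i$, with one fresh copy of $\beta$ common to all of them. By (18), Assumption 3(b) holds.

**Theorem 3.** Let $n\ge2$ and $\max\{\sigma,\sigma_1\}k^{-\nu}\le1/2$. Consider any algorithm, possibly randomized and centralized, that outputs $X_k\in\Omega$ after at most $k$ value observations and $k$ resource observations per agent. There is an instance satisfying Assumptions 3(a) and 3(b), with

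$$
\Omega^i=\mathbb B,\qquad|f^i|\le1,\qquad\tfrac12I\preceq\nabla^2f^i\preceq\tfrac32I,\qquad\|r^i\|\le\tfrac12,
$$

on which

$$
\mathrm E\,\mathrm{Err}(X_k)\ge\frac{n\max\{\sigma,\sigma_1\}}{120\,k^\nu}.
$$

*Proof.* Both examples have the listed properties. Note that $\gamma^\nu\ge k^{-\nu}/2$.

In Example 1, let $u_0$ solve $2u_0=\cos u_0$. Then $u_0^2>1/5$, and $f^i$ is minimized at $x^{i*}=-s_i\sqrt\epsilon\,u_0e_1$. These points sum to zero, so they solve (1). Strong convexity gives $\mathrm{Err}(X)\ge\|X-X^*\|^2/4$.

Choose the signs of the pairs independently and uniformly. With probability at least $1-2k\gamma=1/2$, all copies of $\beta$ belonging to a given pair vanish. On this event, reversing that pair's signs changes no observation and hence does not change the output. Each member of the pair then has conditional mean square error at least $\epsilon u_0^2$. On average over the signs,

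$$
\mathrm E\,\mathrm{Err}(X_k)\ge\frac14\Big\lfloor\frac n2\Big\rfloor\frac\epsilon5\ge\frac{n\sigma}{120\,k^\nu}.
$$

In Example 2, choose $s$ uniformly. With probability at least $3/4$, all resource observations vanish, and then the output does not depend on $s$. The two possible values of $r$ are $2n\epsilon$ apart. Hence $\mathrm E\|v(X_k)\|\ge3n\epsilon/4\ge3n\sigma_1/(16k^\nu)$.

In each example, some choice of signs attains at least the average. ∎

These instances satisfy Assumption 1, and they satisfy Assumption 4 with $\bar x^i=r^i$, $\zeta=1/2$ and $b\le4$. For a fixed network, Theorem 2(a) holds uniformly over all instances with the properties listed in Theorem 3. For fixed $p$, $\sigma+\sigma_1>0$ and sufficiently large $k$, the minimax error of this class is therefore of exact order

$$
n(\sigma+\sigma_1)\,k^{-(1-1/q)}.
$$

The order is unchanged if the Hessian condition is replaced by convexity and lower semicontinuity alone.

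## 5 Conclusion

Strongly consistent gradient-free resource allocation does not require smoothness, strict convexity, exact function values, finite variances or symmetric graphs. Under Assumptions 1–4, with a known moment bound for the value noise, a network with noisy links attains the optimal order of error in $n$ and $k$. The guarantee is asymptotic and its constants are large. It remains open whether a simple recursive algorithm attains the same rate, and whether some logarithmic loss is necessary when $q$ is unknown.

## References

1. Yi P, Lei J, Hong Y. Distributed resource allocation over random networks based on stochastic approximation. Syst Control Lett, 2018, 114: 44–51
2. Doan T T, Beck C L. Distributed resource allocation over dynamic networks with uncertainty. ArXiv:1708.03543
3. Ramírez-Llanos E, Martínez S. Gradient-free distributed resource allocation via simultaneous perturbation. In: Proceedings of the 54th Allerton Conference, 2016. 590–595
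4. Geng X X, Zhao W X. Randomized difference-based gradient-free algorithm for distributed resource allocation. Sci China Inf Sci, 2022, 65: 142205
5. Sahu A K, Jakovetic D, Bajovic D, et al. Distributed zeroth order optimization over random networks: a Kiefer-Wolfowitz stochastic approximation approach. In: Proceedings of IEEE CDC, 2018. 4951–4958
6. Yi X, Li X, Yang T, et al. Distributed bandit online convex optimization with time-varying coupled inequality constraints. ArXiv:1912.03719
7. Hu X, Prashanth L A, György A, et al. (Bandit) convex optimization with biased noisy gradient oracles. In: Proceedings of AISTATS, 2016
8. Nemirovski A S, Yudin D B. Problem Complexity and Method Efficiency in Optimization. New York: Wiley, 1983
9. Agarwal A, Foster D P, Hsu D, et al. Stochastic convex optimization with bandit feedback. SIAM J Optim, 2013, 23: 213–240
10. Belloni A, Liang T, Narayanan H, et al. Escaping the local minima via simulated annealing: optimization of approximately convex functions. In: Proceedings of COLT, 2015
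11. Carpentier A. A simple and improved algorithm for noisy, convex, zeroth-order optimisation. ArXiv:2406.18672
12. Fokkema H, van der Hoeven D, Lattimore T, et al. Online Newton method for bandit convex optimisation. ArXiv:2406.06506
13. Carpentier A, Rouyer C, Tsybakov A, et al. Sharp optimal algorithm for derivative-free stochastic convex optimization in one dimension. ArXiv:2607.12938
14. Grötschel M, Lovász L, Schrijver A. Geometric Algorithms and Combinatorial Optimization. Berlin: Springer, 1988
15. Bubeck S, Cesa-Bianchi N, Lugosi G. Bandits with heavy tail. IEEE Trans Inform Theory, 2013, 59: 7711–7717
16. Lepskii O V. On a problem of adaptive estimation in Gaussian white noise. Theory Probab Appl, 1990, 35: 454–466
17. Ashkenazi Y, Gelles R, Leshem A. Noisy beeping networks. Inform Comput, 2022, 289
18. Dantzig G B, Wolfe P. Decomposition principle for linear programs. Oper Res, 1960, 8: 101–111
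19. Rockafellar R T. Convex Analysis. Princeton: Princeton University Press, 1970
20. Nemirovski A, Onn S, Rothblum U G. Accuracy certificates for computational problems with convex structure. Math Oper Res, 2010, 35: 52–78
21. Polyak B T, Tsybakov A B. Optimal order of accuracy of search algorithms in stochastic optimization. Probl Inf Transm, 1990, 26: 126–133
22. von Bahr B, Esseen C G. Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann Math Statist, 1965, 36: 299–303

## Appendix A

**Proposition A1** (Löwner–John; see [14]). For every compact convex set $K\subset\mathbb R^p$ with nonempty interior, there is an ellipsoid $c+A\mathbb B$ such that $c+p^{-1}A\mathbb B\subset K\subset c+A\mathbb B$.

**Proposition A2** (Azuma–Hoeffding). Let $Z_1,\dots,Z_N$ be adapted to a filtration $\{\mathcal H_k\}$ and take values in an interval of length $a$. For $t>0$,

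$$
\mathbb P\Big(\sum_k\big(Z_k-\mathrm E(Z_k|\mathcal H_{k-1})\big)\ge t\Big)\le\exp\Big(-\frac{2t^2}{Na^2}\Big).
$$

The same bound holds for the lower tail.

**Proposition A3** ([22]). For martingale differences $Z_k$ in $\mathbb R^p$ and $1\le q\le2$,

$$
\mathrm E\Big\|\sum_kZ_k\Big\|^q\le2\sum_k\mathrm E\|Z_k\|^q .
$$

The vector case follows from the scalar case by averaging $|u^{\mathrm T}\sum_kZ_k|^q$ over unit vectors $u$.

**Proposition A4** (Marcinkiewicz–Zygmund; Hartman–Wintner). Let $Z_k$ be i.i.d. in $\mathbb R^p$, with mean zero and $\mathrm E\|Z_1\|^q<\infty$. Almost surely, $\|\sum_{k\le N}Z_k\|$ is $o(N^{1/q})$ if $1<q<2$, and $O(\sqrt{N\ln\ln N})$ if $q=2$.
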